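# Finding a Good Arm Is as Easy as Detecting One

Claude

*Autonomous unpublished manuscript*

## Abstract

Before an algorithm for finding all $\epsilon$-good arms discards an arm, it must establish that some other arm is better by more than $\epsilon$. It need not say which, and it may pool weak evidence from many arms. We ask whether certifying that a good arm exists can be much cheaper than exhibiting one, for arbitrary observation laws and an arbitrary meaning of "good". We first convert any test that is valid against adaptively chosen null laws, and in particular any test of a simple null, into an algorithm that names a good arm. The confidence is unchanged, and wherever the test has power, each arm's expected number of pulls grows by a factor of at most 36. For arms drawn from a reservoir, we remove the condition on the test. Both problems then have the same sample complexity up to universal constants, given by a single Rényi divergence formula at every confidence level. Finally, we show that the condition cannot be removed from the first result, even for Gaussian arms.

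## 1 Introduction

We compare two pure-exploration problems. In *detection*, the goal is to certify that at least one arm is good. In *search*, the goal is to return a good arm. A solution to search is also a solution to detection. This paper is about the converse.

**The question behind moderate confidence.** Mason, Jain, Tripathy and Nowak [1] introduced the problem of returning all arms within $\epsilon$ of the best. They found that its cost contains a term that is independent of the error probability $\delta$ and can dominate the usual $\log(1/\delta)$ term. Their explanation is that discarding an arm is a detection problem, and that detection is as hard as search.

They argue the second point by binary search, for Gaussian instances with one isolated arm. As Al Marjani, Kocák and Garivier [2] observed, that argument needs the test to be fast on sub-instances as well. The replacement bound in [2] deteriorates with the cube of the number of arms that could justify the discard.

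The case of many good arms is the one where a gap is most plausible. Suppose that a random half of $n$ unit-variance Gaussian arms have mean $C/\sqrt n$ and the others have mean $0$. For a large constant $C$, the sum of one observation per arm detects the signal. Yet with any fixed number of observations per arm, no rule names a good arm with probability above $1/2+o(1)$. Such gaps are central to non-adaptive multiple testing [8]. In this example an adaptive algorithm closes the gap by spending its budget on a few arms. We show that this can be done in general, by a procedure that knows nothing about the instance.

### 1.1 Problem Statement and Notation

Fix $0<\delta\le 1/16$ and put $L=\log(1/\delta)$. There are $n\le\infty$ arms. Observations lie in a standard Borel space, and all laws have densities with respect to one probability measure $\lambda$. An instance $\nu$ assigns a law $\nu_a$ to each arm $a$, and pulls of $a$ return independent draws from $\nu_a$.

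Each arm has a known nonempty class of laws $\mathcal N_a$. Arm $a$ is *null* if $\nu_a\in\mathcal N_a$ and *good* otherwise. We make no parametric, convexity or tail assumption.

**Definition 1 (detector).** A detector pulls arms adaptively and may randomize. If it stops, it either raises an alarm or gives up. It is *$\delta$-valid* if its alarm probability is at most $\delta$ on every instance with no good arm.

**Definition 2 (robust validity).** A detector is *robustly $\delta$-valid* if the same bound holds when the law of each observation is chosen from the pulled arm's null class by an adversary who sees all earlier observations and coin flips.

The two notions coincide when each $\mathcal N_a$ is a single law. For general classes, tests by betting [5, 13] are robustly valid by Ville's inequality.

**Definition 3 (finder).** A finder pulls arms adaptively and, if it stops, returns an arm. It is *$\delta$-PAC* if on every instance it returns a null arm with probability at most $\delta$. It may run forever when no arm is good.

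**Notation:** We write $\tau$ for the total number of pulls, $N_a$ for the number of pulls of arm $a$, and $x^\pm=\max(\pm x,0)$. A *reservoir* $\rho$ is a probability distribution over laws. Under $\mathbb P_\rho$ there are infinitely many arms, all with the same null class $\mathcal N$, and their laws are drawn independently from $\rho$. Reservoirs are used only to measure cost and power. Error guarantees must always hold on every instance.

### 1.2 Contributions and Summary of Main Results

We prove three results.

- **A reduction from search to detection on all instances at once (Theorem 3.3).** Every robustly $\delta$-valid detector yields a $\delta$-PAC finder such that
$$\mathbb E_\nu[N_a^{\rm finder}]\le 36\,\mathbb E_\nu[N_a^{\rm detector}]\quad\text{for every arm }a.$$
This holds on every instance where the detector stops almost surely and has power at least $1/2$. Since the bound is per arm, it also applies to any nonnegative cost per pull, such as regret.

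- **The complexity of both problems on every reservoir (Theorems 2.1 and 3.4).** We define a one-arm quantity $T_\delta(\rho)$. Every $\delta$-valid detector with power $3/4$ needs $T_\delta(\rho)/96$ pulls in expectation, and some $\delta$-PAC finder needs at most $456\,T_\delta(\rho)$.

- **A separation (Theorem 4.1).** No reduction with constant overhead covers both all $\delta$-valid detectors and all instances, even for unit-variance Gaussians.

One case is left open. We do not settle whether the equivalence holds for detectors that are not robust when cost is averaged over the permutations of one fixed instance.

### 1.3 Connections to prior art

**Detection.** Kaufmann, Koolen and Garivier [3] test whether some mean crosses a threshold, using a stopping rule that pools arms. For a fixed exponential-family instance and $\delta\to0$, detection and search have the same leading term [3, 4], because the cost of locating an arm disappears in that limit. Sandoval, Waudby-Smith and Jordan [5] prove optimality results in the same limit for betting tests of a global null. Castro [9] gives nearly matching minimax bounds for adaptive detection of sparse Gaussian signals.

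**Search.** Katz-Samuels and Jamieson [6] and Li and Cheung [7] study finding an arm above a threshold. The latter determine the Gaussian instance complexity up to polylogarithmic factors. Reservoirs with two types of arm are studied in [10, 11, 12], and a CUSUM-type rule is optimal when the two types are known [10, 11]. To our knowledge, no earlier result compares detection with search, or determines either complexity up to constants, for arbitrary null classes at fixed $\delta$.

**Borrowed tools.** Representing a test by a supermartingale is standard [13, 14], as is the duality between bets and least favorable null mixtures [15]. Divergences of order $1-\Theta(1/L)$ were used by Pensia, Jog and Loh [16] for two simple hypotheses. Lemma 3.1 combines the reversal argument behind Kac's recurrence formula [17] with an upcrossing bound of Dubins' type [18]. The separation uses the long code [20].

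## 2 Lower Bound

For a sequence $h=(x_1,\dots,x_t)$, let $p_\rho(h)$ be the density of the first $t$ observations of one arm drawn from $\rho$. Define $p_\pi$ in the same way for a finitely supported prior $\pi$ on $\mathcal N$. Put $s=1/L$ and
$$R(h)=\left(\frac{p_\pi(h)}{p_\rho(h)}\right)^{s},\qquad R_t=R(X_1,\dots,X_t).$$

**Definition 4.** $T_\delta(\rho)$ is the least integer $T$ with the following property. For every such $\pi$, there is a stopping time $1\le\kappa\le T$ for the observations of a single arm with
$$\mathbb E_\rho[\kappa]\le T\,\big(1-\mathbb E_\rho[R_\kappa]\big).$$
If there is no such integer, then $T_\delta(\rho)=\infty$.

**Theorem 2.1.** *If a $\delta$-valid detector raises the alarm with $\mathbb P_\rho$-probability at least $3/4$, then $\mathbb E_\rho[\tau]\ge T_\delta(\rho)/96$.*

The quantity $1-\mathbb E_\rho R_\kappa$ is an increasing function of the Rényi divergence of order $1-1/L$ between the two stopped laws. For fixed $\kappa$ and $\delta\to0$, $L(1-\mathbb E_\rho R_\kappa)$ tends to their Kullback–Leibler divergence, which accounts for the familiar $\log(1/\delta)$ term. At fixed $\delta$, the inequality $1-R_\kappa\le1$ caps what one arm can contribute. A rare arm therefore cannot pay for the time spent looking for it by supplying unlimited evidence. This is how moderate-confidence terms enter the formula.

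## 3 An Upcrossing Algorithm for Search

A *probe* of arm $a$ pulls that arm a bounded number of times, may flip coins, and returns a real score $Z$. It must satisfy $\mathbb E[e^Z]\le1$ whenever $a$ is null. On a fixed instance, repeating a probe gives independent copies of its score.

A *scheme* performs probes one after another, choosing each from its own past, until a stopping step $\theta\le\infty$. Let $S_t$ be the sum of its first $t$ scores, with $S_0=0$. The scheme has *range* $M$ if $|S_t-S_{t'}|\le M$ for all $t,t'$ and all possible outcomes.

A scheme may spread its gains over many arms. Our algorithm CHASE (**C**ross, **H**old the **A**rm, **S**ample until **E**xit) concentrates them on one. When a score crosses a random level, it pauses the scheme and repeats the same probe.

> **Algorithm 1: CHASE**
>
> **Input:** a scheme of range $M\ge\log(1+1/\delta)$.
>
> For pass $r=1,2,\dots$, set $H=H_r=M+\log(2r(r+1))$ and run the scheme afresh. After each of its probes, with score $Z$:
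>
> 1. Draw $\ell$ uniformly from $(0,H)$ and set $w=Z-\ell$.
> 2. While $0\le w<H$, repeat the same probe on the same arm and add its score to $w$.
> 3. If $w\ge H$, **return** that arm. Otherwise resume the scheme, without showing it the repeats.

We call lines 1–3 a *chase*, and say that it *succeeds* if it returns the arm. The analysis rests on the following lemma, proved in Appendix D.

**Lemma 3.1.** *Suppose that the scores of a probe satisfy $|Z|\le H$ and have mean $m$. Averaging over the first score, the level and the repeats:*

1. *The expected number of repeats is at most $1$.*
2. *The chase succeeds with probability at least $m^+/H$.*
3. *If $\mathbb E[e^Z]\le1$, it succeeds with probability at most $m^-/\big(H(e^H-1)\big)$.*

These bounds depend on the law of the score only through its mean. We can therefore sum them along the scheme without grouping arms by gap or variance, and without a union bound over arms.

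### 3.1 Theoretical guarantees

**Theorem 3.2.** *CHASE is a $\delta$-PAC finder. On a fixed or random instance, the following also hold.*

1. *Given the earlier passes, a pass pulls each arm at most twice as often in expectation as a complete run of the scheme.*
2. *Suppose that in every pass, given the earlier passes, a complete run has $\theta<\infty$ almost surely and $\mathbb E[S_\theta]\ge\eta M$. Then the expected number of passes is at most $18$ if $\eta=1/4$, and at most $57$ if $\eta=1/(4e)$.*

The two main upper bounds follow by constructing suitable schemes.

**Theorem 3.3 (every instance).** *For every robustly $\delta$-valid detector there is a $\delta$-PAC finder with the following property. On every instance $\nu$ where the detector stops almost surely and raises the alarm with probability at least $1/2$, the finder stops almost surely and*
$$\mathbb E_\nu[N_a^{\rm finder}]\le 36\,\mathbb E_\nu[N_a^{\rm detector}]\quad\text{for every arm }a.$$

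For example, take any level-$\delta$ test of "all means are zero" that uses one Gaussian observation per coordinate, such as the $\chi^2$ test or higher criticism [8]. Wherever that test has power $1/2$, one can name a nonzero coordinate with error at most $\delta$, using at most 36 observations of each coordinate in expectation.

**Theorem 3.4 (every reservoir).** *Let $\mathcal R$ be a nonempty convex set of reservoirs, possibly a single one, with $T_\delta(\rho)\le T<\infty$ for all $\rho\in\mathcal R$. Then one $\delta$-PAC finder has $\mathbb E_\rho[\tau]\le456\,T$ for all $\rho\in\mathcal R$.*

A finder becomes a $\delta$-valid detector by raising the alarm when it returns. Theorems 2.1 and 3.4 therefore show that both problems have complexity $\Theta(T_\delta(\rho))$. They also show that the minimax cost over a convex class has the same order as the cost of its hardest member, even if that member is known in advance.

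The upper bound applies to finite instances too. Take $\rho$ uniform on $\nu_1,\dots,\nu_n$, and choose a uniformly random arm whenever a new arm is requested.

## 4 Surprising Power of Detectors That Are Not Robust

Theorem 3.3 restricts the detector, while Theorem 3.4 restricts how instances are generated. One cannot drop both restrictions.

**Theorem 4.1.** *Let the arms be unit-variance Gaussians, let an arm be null when its mean is at most $0$, and let $\delta=1/16$. For every $C$, there are a finite set of arms, a family of instances and a number $T$ such that:*

1. *Some $\delta$-valid detector always makes at most $T$ pulls, and has power at least $1-\delta$ on every instance of the family.*
2. *Every $\delta$-PAC finder has $\mathbb E_\nu[\tau]>CT$ on some instance of the family.*

In the construction, the means of some null arms encode the set of good arms. By reading a constant number of symbols of this encoding, the detector evaluates a test tailored to that set. The symbols are expensive, so a finder cannot read enough of them to learn even the approximate size of the set. The detector is not robust because its validity requires the encoding to be fixed in advance.

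## 5 Consequences for Finding All $\epsilon$-Good Arms

Let $\mathcal P$ be any class of reward laws with finite means. Let $\mathcal A$ be an algorithm for finding all $\epsilon$-good arms that returns a wrong set with probability at most $\delta$ on every instance from $\mathcal P$. Assume that it stops almost surely on the instances where its cost is measured.

Fix an arm $b$ and its law, with mean $\mu_b$. Call another arm a *witness* if its mean exceeds $\mu_b+\epsilon$, and let $\mathcal N$ consist of the laws in $\mathcal P$ with mean at most $\mu_b+\epsilon$. In the multiplicative problem with $\mu_b\ge0$ and $\epsilon<1$, use the threshold $\mu_b/(1-\epsilon)$ instead. Let $\mathcal A_b$ be the detector that runs $\mathcal A$, simulates arm $b$, and raises the alarm if $b$ is discarded.

**Corollary 5.1.**

1. *If $\mathcal A_b$ is robustly $\delta$-valid, then one $\delta$-PAC finder of witnesses uses at most $36$ times the expected pulls of $\mathcal A$, for every choice of the other arms that includes a witness.*
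2. *For any $\mathcal A$, suppose that the other arms are drawn independently from a reservoir $\rho$ on $\mathcal P$, and include a witness with probability at least $4/5$. Then $\mathbb E[\tau]\ge T_\delta(\rho)/96$.*

*Proof.* Arm $b$ is $\epsilon$-good exactly when there is no witness. Hence $\mathcal A_b$ is $\delta$-valid, and has power at least $15/16$ when there is a witness. Apply Theorems 3.3 and 2.1. ∎

Part 1 covers algorithms that discard arms using martingale confidence bounds, such as $({\rm ST})^2$ in [1]. For these algorithms, every lower bound for finding a witness is a lower bound for finding all $\epsilon$-good arms, up to the factor 36. This holds for any number of witnesses.

## 6 Broader Impacts

Our results suggest that a screening experiment able to show that some treatment works can usually be redesigned to name one, at comparable expected cost. The redesign may sample a few treatments heavily, and it requires repeated measurements to be independent and identically distributed. The guarantees concern samples only, and the schemes we construct may be hard to compute.

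## Appendix A. Proof of the lower bound, Theorem 2.1

Assume $\mathbb E_\rho\tau<\infty$ and put $T=\lfloor4\mathbb E_\rho\tau\rfloor$. By Markov's inequality, the event $A$ that the alarm is raised within $T$ pulls has probability $x\ge1/2$. Validity forces $T\ge1$. Truncate the detector, and pad it with unused pulls, so that it makes exactly $T$ pulls.

Fix $\pi$. It suffices to find $1\le\kappa\le T$ with $\mathbb E\kappa\le24T(1-\mathbb ER_\kappa)$, since then $T_\delta(\rho)\le24T$. All expectations in this appendix are under $\mathbb P_\rho$.

### Step 1: A one-arm stopping problem

For histories of one arm, define $U(h)=R(h)$ when $|h|=T$, and otherwise
$$U(h)=\min\Big\{R(h),\ e^{1/(8T)}\,\mathbb E[U(h,X)\mid h]\Big\}.$$
Here $X$ is that arm's next observation. Note that $U(\emptyset)\le R(\emptyset)=1$.

**Claim:** $U(\emptyset)<1$.

**Proof.** Suppose that $U(\emptyset)=1$. Let $h_{a,t}$ be the history of arm $a$ after $t$ pulls of the detector, and put $\Phi_t=\prod_aU(h_{a,t})$. The arms are independent under $\mathbb P_\rho$, so the conditional law of the next observation depends only on the pulled arm's history. Hence $\mathbb E\Phi_{t+1}\ge e^{-1/(8T)}\mathbb E\Phi_t$, and $\mathbb E\Phi_T\ge e^{-1/8}>0.882$.

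On the other hand, $\Phi_T\le\Lambda^s$, where $\Lambda=\prod_ap_\pi(h_{a,T})/p_\rho(h_{a,T})$. This is the likelihood ratio of the transcript under $\mathbb P_\pi$ and $\mathbb P_\rho$. Since $\mathbb P_\pi$ is a mixture of instances with no good arm, $\mathbb E[\Lambda;A]\le\delta$. Also $\mathbb E\Lambda\le1$. Hölder's inequality on $A$ and on its complement, with $\delta^s=1/e$, gives
$$\mathbb E\Lambda^s\le \frac{x^{1-s}}e+(1-x)^{1-s}\le2^{s-1}(1+1/e)<0.879.$$
We used that the middle expression decreases on $[1/2,1]$, and that $2^s\le e^{1/4}$. This contradicts the lower bound on $\mathbb E\Phi_T$. ∎

### Step 2: Extracting the stopping time

Let $\kappa$ be the first time at which $U=R$. By the claim, $1\le\kappa\le T$. The process $e^{t/(8T)}U(X_1,\dots,X_t)$, stopped at $\kappa$, is a martingale. Thus $\mathbb E[R_\kappa e^{\kappa/(8T)}]<1$. With $D=1-\mathbb ER_\kappa$, this gives
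$$\mathbb E[\kappa R_\kappa]\le8TD.$$

Let $r=R_\kappa^{1/s}$ be the stopped likelihood ratio, so that $\mathbb Er\le1$. The function $g(r)=1-s+sr-r^s$ is nonnegative, and
$$D=\mathbb Eg(r)+s(1-\mathbb Er).\tag{1}$$
If $R_\kappa\le1/2$, then $g(r)\ge1/2-s>1/8$. Therefore $\mathbb P(R_\kappa\le1/2)\le8D$, and
$$\mathbb E\kappa\le2\,\mathbb E[\kappa R_\kappa]+T\,\mathbb P(R_\kappa\le1/2)\le24TD.\qquad∎$$

## Appendix B. Analysis of CHASE

### B.1 Proof of Theorem 3.2

#### Step 0: One pass

Condition on the instance and on the earlier passes. For the analysis, let the scheme run to completion even if an arm is returned. Let $\sigma$ be the step at which a chase first succeeds, with $\sigma=\infty$ if none does. Put $\zeta=\sigma\wedge\theta$ and $p=\mathbb P(\sigma<\infty)$. Let $m_t$ be the conditional mean of the $t$-th score, given everything before step $t$.

The decision to make a repeat is taken before that repeat is observed. By Lemma 3.1(1), the repeats at step $t$ therefore cost at most as much in expectation as the probe itself. This proves part 1.

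By Lemma 3.1(2),
$$\mathbb E\sum_{t\le\zeta}m_t^+\le Hp.\tag{2}$$
For every finite $k$, we also have
$$\mathbb ES_{\zeta\wedge k}=\mathbb E\sum_{t\le\zeta\wedge k}(m_t^+-m_t^-).\tag{3}$$

#### Step 1: Correctness

Since $S_{\zeta\wedge k}\ge-M$, equations (2) and (3) and monotone convergence give
$$\mathbb E\sum_{t\le\zeta}m_t^-\le H+M\le2H.$$
Apply Lemma 3.1(3) at the steps that probe a null arm. Pass $r$ returns a null arm with probability at most
$$\frac2{e^{H_r}-1}\le\frac\delta{r(r+1)}.$$
These bounds sum to $\delta$. This argument does not require the scheme to stop.

#### Step 2: The number of passes

The range condition gives $S_{\theta\wedge k}\le S_{\zeta\wedge k}+M\mathbf 1\{\sigma<\infty\}$. If $\theta<\infty$ almost surely, then (2), (3) and bounded convergence yield
$$\mathbb ES_\theta\le(H+M)\,p.$$
This inequality is linear, so it survives averaging over a random instance.

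Now $M\ge\log17>4\log2$. Under the hypothesis of part 2, pass $r$ therefore returns an arm with conditional probability at least $1/G(r)$, where
$$G(r)=\frac{9+\log_2(r(r+1))}{4\eta}.$$
Let $Y$ be the number of passes. Since $\mathbb P(Y>r)\le e^{-r/G(r)}$, its mean is finite. By concavity of $G$,
$$\mathbb EY=\sum_r\mathbb P(Y\ge r)\le\sum_rG(r)\,\mathbb P(Y=r)\le G(\mathbb EY).$$
The ratio $G(r)/r$ decreases on $[1,\infty)$. We have $G(18)<18$ when $\eta=1/4$, and $G(57)<57$ when $\eta=1/(4e)$. This proves part 2. ∎

### B.2 Proof of Theorem 3.3

#### Step 0: The value of a history

Give the detector an initial random seed $\xi_0$, and attach a fresh seed to each observation. Its decisions are then functions of the history $h$. If it continues at $h$, let $a(h)$ be the arm it pulls, and let $X$ denote the resulting observation together with its seed.

At a history where the detector stops, let $V_k(h)$ be the indicator of an alarm, for every $k$. At all other histories, set $V_0(h)=0$ and
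$$V_{k+1}(h)=\sup_{Q\in\mathcal N_{a(h)}}\mathbb E_Q[V_k(h,X)].$$

The space $L^1(\lambda)$ is separable, so the supremum can be restricted to a countable dense subset. Hence each $V_k$ is measurable, and an adversary can measurably choose laws that come arbitrarily close to the supremum. Robust validity then gives $\mathbb EV_k(\xi_0)\le\delta$.

The functions $V_k$ increase to a limit $V$ with values in $[0,1]$. By monotone convergence, $\mathbb EV(\xi_0)\le\delta$, and at every history where the detector continues,
$$\mathbb E_Q[V(h,X)]\le V(h)\quad\text{for all }Q\in\mathcal N_{a(h)}.\tag{4}$$

#### Step 1: The scheme

The scheme follows the detector. At history $h$, its probe pulls $a(h)$ once, draws a seed, and returns
$$Z=\log\frac{V(h,X)+\delta}{V(h)+\delta}.$$
By (4), this is a probe. The scores telescope, so the scheme has range $M=\log(1+1/\delta)$.

On an instance as in the theorem, Jensen's inequality gives
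$$\mathbb ES_\theta=M\,\mathbb P(\text{alarm})+\log\delta-\mathbb E\log(V(\xi_0)+\delta)\ge\frac M2-\log2\ge\frac M4.$$
By Theorem 3.2, CHASE makes at most 18 passes in expectation. Each pass that is started pulls arm $a$ at most $2\,\mathbb E_\nu N_a^{\rm detector}$ times in conditional expectation. ∎

### B.3 Proof of Theorem 3.4

We may take $T$ to be an integer. We first construct one probe, of length $1\le\kappa\le T$ and with score $Z\in[-\log2,L]$, such that
$$\mathbb E_\rho[1-e^{-sZ}]\ge\frac{\mathbb E_\rho\kappa}{2T}\quad\text{for all }\rho\in\mathcal R.\tag{5}$$

#### Step 0: One reservoir against one null mixture

Fix $\rho\in\mathcal R$ and a finitely supported $\pi$ on $\mathcal N$. Take $\kappa$ from Definition 4. Let $r=(p_\pi/p_\rho)(X_1,\dots,X_\kappa)$, and set
$$e^Z=\min\left\{\frac{1+1/r}2,\ \frac1\delta\right\}.$$
Then $Z\in[-\log2,L]$. Also $\mathbb E_\pi e^Z\le1$, because $\mathbb E_\pi[1/r]\le1$.

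**Claim:** With $g$ as in (1), we have $1-e^{-sZ}+\frac s2(r-1)\ge\frac12g(r)$.

**Proof.** If the first term attains the minimum, convexity of $w\mapsto w^{-s}$ gives $e^{-sZ}\le(1+r^s)/2$, which is the claim. Otherwise $r<1$, so $g(r)\le1-s$. The left side is then at least $1-1/e-s/2\ge(1-s)/2$. ∎

Taking expectations and using (1), we get $\mathbb E_\rho[1-e^{-sZ}]\ge\frac12(1-\mathbb E_\rho R_\kappa)$. Thus (5) holds for this $\rho$.

#### Step 1: All reservoirs against all nulls

We use Fan's theorem [19]. Consider a family of upper semicontinuous concave real functions on a compact convex set. If every finite convex combination of them is nonnegative at some point, then all of them are nonnegative at a common point.

Let $\mathcal K$ be the set of tuples $(\varphi_t,\psi_t)_{t=1}^T$, with $\varphi_t,\psi_t\in L^2(\lambda^t)$, such that almost everywhere
$$\varphi_t\ge0,\qquad\sum_{t=1}^T\varphi_t(x_1,\dots,x_t)=1,\qquad\frac{\varphi_t}2\le\psi_t\le\frac{\varphi_t}\delta.$$
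A tuple describes a randomized rule. On reaching time $t$, the rule stops with probability $\varphi_t/(1-\sum_{u<t}\varphi_u)$ and returns $Z=\log(\psi_t/\varphi_t)$. The set $\mathcal K$ is closed, bounded and convex in a Hilbert space, so it is weakly compact.

For $\rho\in\mathcal R$ and $Q\in\mathcal N$, define
$$F_\rho=\sum_t\int\Big(\varphi_t-\varphi_t^{1+s}\psi_t^{-s}-\frac t{2T}\varphi_t\Big)\,p_\rho\,d\lambda^t,\qquad B_Q=1-\sum_t\int\psi_t\,dQ^{\otimes t},$$
where the first integrand is $0$ when $\varphi_t=0$. The condition $F_\rho\ge0$ is (5), and the condition $B_Q\ge0$ is $\mathbb E_Qe^Z\le1$.

These functions are concave, because $\varphi^{1+s}\psi^{-s}$ is the perspective of the convex function $w^{-s}$. They are norm-continuous on $\mathcal K$, by dominated convergence along almost everywhere convergent subsequences. Hence they are weakly upper semicontinuous.

Since $\mathcal R$ is convex, any finite convex combination of them has the form $uF_\rho+(1-u)\int B_Q\,\pi(dQ)$, with $\rho\in\mathcal R$ and $\pi$ finitely supported. Step 0 gives a point where both terms are nonnegative. Fan's theorem now supplies the probe.

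#### Step 2: The scheme

Apply this probe to a previously untouched arm at every step, and stop when $|S_t|\ge L$. The partial sums stay in $[-L-\log2,\,2L]$, so the scheme has range $M=4L$.

Under $\mathbb P_\rho$, the steps are independent and identically distributed, and independent of earlier passes. By (5) and the inequality $1-e^{-y}\le y$,
$$\mathbb EZ\ge \frac{L\,\mathbb E\kappa}{2T}>0.$$
Thus $\mathbb E\theta<\infty$, and Wald's identity gives $\mathbb E\theta\,\mathbb EZ=\mathbb ES_\theta\le2L$. A complete run therefore uses $\mathbb E\theta\,\mathbb E\kappa\le4T$ pulls in expectation.

Again by (5), $e^{-sS_t}$ is a supermartingale, so $\mathbb Ee^{-sS_\theta}\le1$. For $|y|\ge1$ we have $y\ge1-e^{-y}+1/e$. Taking $y=sS_\theta$ gives $\mathbb ES_\theta\ge L/e=M/(4e)$.

By Theorem 3.2, CHASE uses at most $57\cdot2\cdot4T=456T$ pulls in expectation. ∎

## Appendix C. Proof of the separation, Theorem 4.1

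We use the dictatorship test [20, 21]. There is a universal constant $q$ with the following property. For every finite set $\mathcal V$, a randomized test reads at most $q$ entries of a table $F:\{0,1\}^{\mathcal V}\to\{0,1\}$. It always accepts a *dictator*, meaning a table $F(c)=c(v)$ for a fixed $v\in\mathcal V$. It accepts with probability at most $1/64$ if $F$ differs from every dictator on more than a $1/64$ fraction of the entries.

Fix a constant $b>0$ such that a standard normal exceeds $b$ with probability at most $1/(64(q+2))$.

### Step 0: The instances

Let $J$ be large and put $n=8^J$. For $1\le j\le J$, put
$$m_j=2^{J+j},\qquad p_j=m_j/n\le2^{-J},\qquad\gamma_j=12/\sqrt{m_j}.$$
Let $\mathcal V$ be the set of all subsets of $[n]$. There are $n$ *main* arms, and one *table* arm for each $c\in\{0,1\}^{\mathcal V}$.

In the instance $(j,I)$, where $I\subseteq[n]$, main arm $i$ has mean $\gamma_j\mathbf 1\{i\in I\}$ and table arm $c$ has mean $-2b\,c(I)/\sqrt n$. The good arms are exactly those in $I$. The family consists of the instances with $|I|\ge m_j/4$.

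### Step 1: The detector

Let $F(c)=1$ if the average of the first $n$ observations of table arm $c$ is below $-b/\sqrt n$, and let $F(c)=0$ otherwise. Reading an entry costs at most $n$ pulls.

The detector pulls each main arm once, obtaining $X_1,\dots,X_n$, and defines
$$c_X(I')=\mathbf 1\Big\{\sum_{i\in I'}X_i>3\sqrt{|I'|}\Big\}\qquad(I'\in\mathcal V).$$
It runs the dictatorship test on $F$ and draws $u$ uniformly from $\{0,1\}^{\mathcal V}$. It raises the alarm if the test accepts and $F(u)\oplus F(u\oplus c_X)=1$. This takes at most $T=(q+3)n$ pulls.

*Validity.* Suppose that all means are nonpositive. Condition on $F$, which is independent of $X$ and of the detector's coins. If $F$ is more than $1/64$-far from every dictator, the alarm probability is at most $1/64$.

Otherwise, let $I'$ index a nearest dictator. Both $u$ and $u\oplus c_X$ are uniform, so $F(u)\oplus F(u\oplus c_X)=c_X(I')$ except with probability $2/64$. Also $\mathbb P(c_X(I')=1)<1/64$. The alarm probability is below $1/16$.

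*Power.* On an instance $(j,I)$ of the family, every entry $F(c)$ that is read equals $c(I)$, except with probability $1/64$ in total. Since $\gamma_j\sqrt{|I|}\ge6$, we have $c_X(I)=1$ except with probability $1/64$. The power exceeds $15/16$.

### Step 2: Every finder is slow

Draw $j$ uniformly, and include each main arm in $I$ independently with probability $p_j$. The resulting instance belongs to the family with probability tending to $1$ as $J\to\infty$.

**Claim:** For each fixed integer $K$, the probability that an algorithm making $Kn$ pulls returns an element of $I$ tends to $0$ as $J\to\infty$, uniformly over algorithms.

The claim implies the theorem. A $\delta$-PAC finder with expected cost at most $CT$ on the family, truncated at $4CT$ pulls, would succeed with probability at least $3/4-1/16$ on each of its instances.

**Proof.** Let $P$ be the joint law of $j$, $I$ and the transcript. Let $P'$ be the same law with all table means set to zero, and $P''$ the law with all means set to zero. We twice use the data-processing bound
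$$P_1(E)\le\frac{{\rm KL}(P_1\|P_2)+\log2}{\log(1/P_2(E))}.\tag{6}$$
Since ${\rm KL}(P\|P')\le2b^2K$, it suffices to prove the claim under $P'$.

Let $N_i(t)$ and $W_i(t)$ be the number and the sum of the observations of main arm $i$ among the first $t$ pulls. Put
$$\Lambda_i(t)=\exp\big(\gamma_jW_i(t)-\gamma_j^2N_i(t)/2\big).$$
Under $P'$, given $j$ and $I\setminus\{i\}$, this is the likelihood ratio of $i\in I$ against $i\notin I$. Suppose that an event $E$ is determined by $j$, the coins and the first $t$ observations, and that $\Lambda_i(t)\le e$ on $E$. Then
$$P'(E,\ i\in I\mid j)\le\frac{e\,p_j}{1-p_j}\,P'(E\mid j)\le6p_j\,P'(E\mid j).\tag{7}$$

Let $\sigma$ be the first time at which $\Lambda_i>e$ for some $i\in I$. Apply (7) to the event that $i$ is returned and $\Lambda_i(Kn)\le e$, and sum over $i$. The probability of succeeding with $\sigma>Kn$ is at most $6\cdot2^{-J}$. It remains to bound $P'(\sigma\le Kn)$.

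Apply (7) to the event that pull $t+1$ goes to arm $i$ and $\Lambda_i(t)\le e$, and sum over $i$ and $t$. Given $j$, the arms in $I$ receive at most $6p_jKn$ pulls in expectation up to time $\sigma\wedge Kn$. Since $p_j\gamma_j^2=144/n$, the divergence of $P'$ from $P''$, both stopped at that time, is at most $432K$.

Under $P''$, the transcript is independent of $(j,I)$, and each $W_i$ is a martingale. Let $W_i^*=\max_t|W_i(t)|$. If $\Lambda_i$ ever exceeds $e$, then $m_j<144(W_i^*)^2$. Summing a geometric series in $j$, and then using Doob's inequality $\mathbb E''(W_i^*)^2\le4\,\mathbb E''N_i(Kn)$, we get
$$P''(\sigma\le Kn)\le\frac1{Jn}\sum_i\mathbb E''\sum_jm_j\mathbf 1\{m_j<144(W_i^*)^2\}\le\frac{288}{Jn}\sum_i\mathbb E''(W_i^*)^2\le\frac{1152K}J.$$
By (6) applied to the stopped laws, $P'(\sigma\le Kn)\to0$. ∎

## Appendix D. Technical Lemma: proof of Lemma 3.1

Let $Z_1$ be the first score and $Z_2,Z_3,\dots$ the scores of the potential repeats. In this appendix, $S_k=Z_1+\dots+Z_k$ and $S_0=0$.

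For a level $\ell>0$, the chase ends at the first $k\ge1$ with $S_k\notin[\ell,\ell+H)$. Call this time $k^*$. The chase makes $k^*-1$ repeats, and it succeeds if $S_{k^*}\ge\ell+H$.

If $\ell>H$, the chase fails at once, because $Z_1\le H$. So for any event on which the chase does not fail at once, averaging over $\ell\in(0,H)$ is the same as integrating over all $\ell>0$ and dividing by $H$.

### Step 1: The number of repeats

For $k\ge1$,
$$H\,\mathbb P(k^*>k)=\mathbb E\int\mathbf 1\{S_0<\ell,\ \ S_1,\dots,S_k\in[\ell,\ell+H)\}\,d\ell.$$
Substitute $y=S_k-\ell$ and reverse the order of the first $k$ increments. The right side becomes
$$\int_0^H\mathbb P\big(y-S_i\in[0,H)\text{ for }0\le i<k,\ \ y-S_k<0\big)\,dy.$$
For fixed $y$, these events are disjoint as $k$ varies. Summing over $k$ gives $H\,\mathbb E[k^*-1]\le H$, which is part 1.

### Step 2: Counting upcrossings

For $\ell\in\mathbb R$, let $C_N(\ell)$ count the pairs $0\le j<k\le N$ such that
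$$S_j<\ell,\qquad S_{j+1},\dots,S_{k-1}\in[\ell,\ell+H),\qquad S_k\ge\ell+H.$$
This is the number of upcrossings of the strip completed by time $N$. The increments after time $j$ are independent of $S_j$, and Lebesgue measure is translation invariant. Hence
$$\mathbb E\int C_N(\ell)\,d\ell=H\sum_{j=0}^{N-1}\mathbb P(\text{success},\ k^*\le N-j),$$
and so
$$\lim_{N\to\infty}\frac1N\,\mathbb E\int C_N(\ell)\,d\ell=H\,\mathbb P(\text{success}).\tag{8}$$

Every level with $0<\ell\le S_N-H$ has $C_N(\ell)\ge1$. Thus $\mathbb E\int C_N(\ell)\,d\ell\ge Nm-H$, and (8) gives part 2.

### Step 3: Null arms

Suppose that $\mathbb Ee^Z\le1$, so that $e^{S_k}$ is a nonnegative supermartingale. By Ville's inequality, from any stopping time at which the walk is below $\ell$, it later reaches $\ell+H$ with probability at most $e^{-H}$. For $\ell>0$, it reaches $\ell+H$ from its starting point with probability at most $e^{-\ell-H}$. Therefore, for $i\ge1$,
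$$\mathbb P(C_N(\ell)\ge i)\le\begin{cases}e^{-\ell}\,e^{-iH},&\ell>0,\\[2pt]\mathbb P\big(\min_{j\le N}S_j<\ell\big)\,e^{-iH},&\ell\le0.\end{cases}$$
Summing over $i$ and integrating over $\ell$ gives
$$\mathbb E\int C_N(\ell)\,d\ell\le\frac{1+\mathbb E[-\min_{j\le N}S_j]}{e^H-1}.$$
By the strong law of large numbers and bounded convergence, $\mathbb E[-\min_{j\le N}S_j]/N\to m^-$. Together with (8), this proves part 3. ∎
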